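# Annealed FALKON: The Optimal Number of Iterations Is log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** FALKON learns at the optimal rate from $n$ examples with about $\sqrt n$ Nyström centers and $\log n$ preconditioned iterations. We determine how far the number of iterations can be reduced. With $M$ centers and $t$ evaluations of a function on the training set, the minimax excess risk is, up to universal constants,
$$n^{-1/2}+M^{-1+2^{-t-1}}.$$
With $\sqrt n$ centers, $\log_2\log n+O(1)$ iterations are therefore necessary and sufficient. The lower bound allows arbitrary preconditioners, adaptive sketches, unlimited computation, and blocks of $\sqrt M$ functions per iteration. The upper bound comes from decreasing the regularization doubly exponentially, whereas FALKON itself provably needs order $\log n$ iterations. We also identify the optimal iteration count for fast rates.

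## 1 Introduction

Large scale kernel solvers touch the data in two ways. They extract a few points or sketches, from which they build a model and a preconditioner. They then repeatedly evaluate a candidate function on the training set and correct it. These evaluations are expensive, and each must wait for the previous one. Rudi, Carratino and Rosasco [1] introduced FALKON, which reduced their number from about $\sqrt n$ to $O(\log n)$ while keeping the accuracy of the exact Nyström estimator [2]. They also pointed out that computational lower bounds were missing. Later work improved the choice of centers [4] and the preconditioner [5, 6]. To our knowledge, it has remained open how many iterations a given number of centers makes unavoidable.

In this paper we answer this question up to an additive constant. The main contribution is a lower bound. We construct learning problems whose solution is a chain of blocks, of dimensions roughly $M^{1/2},M^{3/4},M^{7/8},\dots$, such that no method uncovers more than one block per iteration. The proof does not assume that the iterates lie in a Krylov space.

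We match the bound by varying the regularization along the iterations. This adapts to Nyström models a mechanism found by Song, Jiang and Ma [7] for finite sums. An example shows that a change of algorithm is needed, since FALKON's logarithmic iteration count is sharp.

Sect. 2 defines the computational model, Sect. 3 describes the algorithms, and Sect. 4 states the results. The supplementary material contains the proofs and a fuller account of earlier work.

## 2 Trade-offs between Centers and Iterations

Let $K$ be a kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. Given independent examples $(x_i,y_i)_{i=1}^n$ from $\rho$, we seek $f\in\mathcal H$ with small excess risk
$$\mathcal R(f)=\mathcal E(f)-\inf_{\mathcal H}\mathcal E,\qquad \mathcal E(f)=\mathbb E(f(x)-y)^2 .$$
Let $\mathcal P$ be the class of distributions with $|y|\le1$ for which the infimum is attained at some $f_{\mathcal H}$ with $\|f_{\mathcal H}\|\le1$. This is the basic setting of [1], normalized. Its optimal rate is $n^{-1/2}$ [3].

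**FALKON.** Draw centers $\tilde x_1,\dots,\tilde x_M$ uniformly from the training set and consider $f=\sum_i\alpha_iK_{\tilde x_i}$. With $K_{nM}$, $K_{MM}$ the usual kernel matrices and $\hat y$ the vector of labels, FALKON runs conjugate gradient on
$$(K_{nM}^\top K_{nM}+\lambda nK_{MM})\alpha=K_{nM}^\top\hat y,$$
preconditioned by $\frac nMK_{MM}^2+\lambda nK_{MM}$.

*Computations.* Each iteration multiplies one vector by $K_{nM}$ and one by $K_{nM}^\top$. The time for $t$ iterations is $O(nMt+M^3)$.

*Statistics.* The optimal rate holds with $\lambda=n^{-1/2}$, $M\approx75\sqrt n\log n$ and $t\approx\frac12\log n$ [1, Thm. 3].

**A general class of solvers.** We keep these two kinds of product and leave everything else free.

**Definition 1.** An *$(M,t,k)$-method* knows $K$ and $\hat y$, may randomize, and has unlimited computing power. It accesses the inputs only through the following operations, chosen adaptively and in any order.

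- At most $M$ *sums*: it chooses $u\in\mathbb R^n$ and receives $\sum_iu_iK_{x_i}\in\mathcal H$.
- At most $t$ *rounds*: it chooses $k$ functions in $\mathcal H$ and receives their values at $x_1,\dots,x_n$.

It returns some $\hat f\in\mathcal H$. It is a *Nyström method* if $\hat f$ is a combination of at most $M$ of the $K_{x_i}$. When $t=0$ we set $k=1$.

Reading a center costs one sum, as does one row of any sketch. A gradient, on all the data or on a mini-batch, costs one round and one sum. The gradient at zero needs no round. Thus FALKON is an $(M+t+1,t,1)$-method. The definition also covers the preconditioners of [5, 6], preconditioners that change over time, centers selected from the residuals, and block iterations.

Every point inspected individually is charged to $M$. Forming $K_{nM}^\top K_{nM}$, which takes $O(nM^2)$ time and is the step FALKON avoids, corresponds to $k=M$. Our lower bounds concern rounds in this model, and are not bounds on the running time of arbitrary programs.

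## 3 Annealed FALKON

**Preliminaries.** Informally, a preconditioned step with parameter $\lambda$ turns an excess risk $\epsilon$ into about $\lambda+\epsilon/(M\lambda)$, until sampling noise takes over. Keeping $\lambda$ near $1/M$ gives linear convergence. Choosing the best $\lambda$ at every step gives the recursion $\epsilon\mapsto\sqrt{\epsilon/M}$, which reaches order $1/M$ in $\log_2\log M$ steps.

**Basic algorithm.** Given $\lambda_1\ge\lambda_2\ge\cdots$, start from $\alpha_0=0$ and iterate
$$\alpha_j=\alpha_{j-1}-\Big(\frac nMK_{MM}^2+\lambda_jnK_{MM}\Big)^{\dagger}\Big[K_{nM}^\top(K_{nM}\alpha_{j-1}-\hat y)+\lambda_jnK_{MM}\alpha_{j-1}\Big].\tag{1}$$
Let $\hat f_j$ be the corresponding function. Computing $\hat f_{t+1}$ takes $t$ rounds, and one eigendecomposition of $K_{MM}$ serves all steps.

**Refined algorithm.** The analysis of (1) loses a logarithm in $M$. To remove it, we replace the linear solve by two sweeps over the centers. The first is an SVRG epoch [8]. The second is a least mean squares filter [9], which brings the result back into the span of the centers.

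> **Algorithm 1 (one stage).** The input is a function $f$, $N$ unused examples, $2m$ unused centers $\tilde x_i,\tilde x_i'$, and a step size $\eta$.
> 1. Compute $g=\frac1N\sum(f(x_i)-y_i)K_{x_i}$ on the $N$ examples.
> 2. Set $\phi_0=0$ and $\phi_i=\phi_{i-1}-\eta[(\phi_{i-1}-f)(\tilde x_i)K_{\tilde x_i}+g]$ for $i\le m$. Let $\bar\phi=\frac1m\sum_{i<m}\phi_i$.
> 3. Set $\psi_0=0$ and $\psi_i=\psi_{i-1}-(\psi_{i-1}-\bar\phi)(\tilde x_i')K_{\tilde x_i'}$ for $i\le m$. Return $f^+=\frac1m\sum_{i<m}\psi_i$.

We run $t+1$ stages from $f=0$, doubling $m$ and $N$ each time. The quantity $1/(m\eta)$ plays the role of $\lambda_j$. The parameters are given in Sect. D.2.

*Computations.* The function $g$ is needed only at the centers, so a stage takes $O(Nm+m^2)$ time. The whole run takes $O(nM)$ time and $O(M)$ memory besides the data.

## 4 Theoretical Analysis

We first give the exact trade-off in the basic setting and compare it with FALKON. We then turn to fast rates. Constants have not been optimized.

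### 4.1 Main Result

Define
$$\mathfrak R(n,M,t,k)=\sup_K\ \inf_{\hat f}\ \sup_{\rho\in\mathcal P}\ \mathbb E\,\mathcal R(\hat f),$$
where the infimum is over Nyström $(M,t,k)$-methods.

**Theorem 1.** *Let $\log^2n\le M\le n$, $1\le k\le M$ and $t\ge0$, and put $\omega=M/\max(k,\sqrt M)$. Then, up to universal constants,*
$$\mathfrak R(n,M,t,k)\ \asymp\ \frac1{\sqrt n}+\frac{\omega^{2^{-t}}}{M}.$$
*The lower bound holds for the linear kernel on the unit ball of $\ell^2$. If $M\ge\sqrt n$ or $\omega^{2^{-t}}\ge2^{16}$, it holds for all $(M,t,k)$-methods, whatever the form of their output.*

In particular, evaluating $\sqrt M$ functions per round is no better than evaluating one. For $k=1$, the optimal rate requires $M$ of order $n^{1/(2-2^{-t})}$, and this suffices. One, two and three rounds thus correspond to $n^{2/3}$, $n^{4/7}$ and $n^{8/15}$ centers. Solving instead for $t$ gives the following.

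**Corollary 1.** *Fix a sufficiently large constant $A$. For large $n$, $\sqrt n\le M\le n$ and $k\le M^{0.99}$, the least number of rounds that guarantees expected excess risk at most $A/\sqrt n$ is*
$$\log_2\frac{\log n}{\log(2M/\sqrt n)}+O_A(1).$$

Conjugate gradient adapts to the spectrum, so one might hope that FALKON attains this count unchanged. The next result shows that it does not.

**Theorem 2.** *For each $A\ge75$ there is $c>0$ with the following property. For square $n$, there are a kernel and a noiseless $\rho\in\mathcal P$ on which FALKON, with $\lambda=n^{-1/2}$ and $75\sqrt n\log n\le M\le A\sqrt n\log n$, has excess risk at least $n^{-1/10}$ at every iteration $t\le c\log n$, with probability tending to one as $n\to\infty$.*

| Method | Centers | Rounds | Time |
|---|---|---|---|
| FALKON ([1] and Thm. 2) | $\Theta(\sqrt n\log n)$ | $\Theta(\log n)$ | $O(n\sqrt n\log^3n)$ |
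| Iteration (1) | $O(\sqrt n\log n)$ | $\log_2\log n+O(1)$ | $O(n\sqrt n\log^3n)$ |
| Algorithm 1 | $O(\sqrt n)$ | $\log_2\log n+O(1)$ | $O(n\sqrt n)$ |
| **Any method** | $O(\sqrt n)$ | $\ge\log_2\log n-O(1)$ | |
| **Any method** | $\sqrt n\,\mathrm{polylog}\,n$ | $\ge(1-o(1))\log_2\log n$ | |

*Table 1: Resources for excess risk $O(n^{-1/2})$. The lower bounds allow $k\le M^{0.99}$.*

### 4.2 Fast learning rates

Let $C=\mathbb E[K_x\otimes K_x]$, $r\in[1/2,1]$ and $\gamma\in(0,1]$. Let $\mathcal P(r,\gamma)$ consist of the $\rho\in\mathcal P$ such that $f_{\mathcal H}=C^{r-1/2}g_{\mathcal H}$ with $\|g_{\mathcal H}\|\le4$, and
$$\mathcal N_\infty(\lambda):=\operatorname*{ess\,sup}_x\|(C+\lambda I)^{-1/2}K_x\|^2\le16\lambda^{-\gamma}\quad\text{for all }\lambda>0 .$$
The last condition implies the capacity condition of [1], so our lower bound also applies under that weaker assumption. Note that $\mathcal P(1/2,1)=\mathcal P$. Put
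$$p=\frac{2r}\gamma\ge1,\qquad\vartheta=\frac p{p+1}=\frac{2r}{2r+\gamma}.$$
The target rate is $n^{-\vartheta}$ [1, 3].

**Theorem 3.** *Let $h=\max(k,M^{1-\vartheta})$ and $\omega=M/h$. Assume $M\le n\le e^h$ and $\omega^{\vartheta^t}\ge2^{16p}$. For every $(M,t,k)$-method for the linear kernel on the unit ball of $\ell^2$, there is $\rho\in\mathcal P(r,\gamma)$ such that, with probability at least $0.9$,*
$$\mathcal R(\hat f)\ge c_p\big(\omega^{\vartheta^t}/M\big)^{p},$$
*where $c_p>0$ depends only on $p$. For $k\le M^{1-\vartheta}$ the bound is $c_pM^{-p(1-\vartheta^{t+1})}$.*

Iteration (1) attains the latter exponent for every $t$.

**Theorem 4.** *Let $\rho\in\mathcal P(r,\gamma)$, $\delta\in(0,1]$, $t<n$ and $\Lambda:=2^{13}\log(128n^2/\delta)\le M\le n$. Run (1) with*
$$\lambda_j=\max\big\{(\Lambda/M)^{(1-\vartheta^j)/\gamma},\ n^{-1/(2r+\gamma)}\big\}.$$
*Then, with probability at least $1-\delta$ and for a universal constant $c$,*
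$$\mathcal R(\hat f_{t+1})\le c\log\frac4\delta\,\Big[n^{-\vartheta}+(\Lambda/M)^{p(1-\vartheta^{t+1})}\Big].$$

Consider the budget used in [1], namely $M=n^{1-\vartheta}\operatorname{polylog}n$, with $M\ge\Lambda n^{1-\vartheta}$. Theorem 4 gives the target rate once $\vartheta^t\log n\le1$. For $k\le M^{0.99}$, Theorem 3 excludes it unless $\vartheta^t\log n=O(\log\log n)$. The optimal number of rounds is therefore
$$(1+o(1))\,\frac{\log\log n}{\log\big(1+\frac{\gamma}{2r}\big)}.$$

---

# Supplementary Materials

Sect. A fixes notation. Sect. B builds the hard distributions and analyzes one stage of Algorithm 1. Sect. C bounds what a method can learn in each round. Sect. D proves the theorems, and Sect. E discusses earlier work.

## A Definitions and Notation

Write $\|f\|_\rho^2=\langle f,Cf\rangle$, and $T_\lambda=T+\lambda I$ for an operator $T$. For $\rho\in\mathcal P$ we have
$$Cf_{\mathcal H}=\mathbb E[yK_x],\qquad \mathcal R(f)=\|f-f_{\mathcal H}\|_\rho^2,\qquad \mathcal E(f_{\mathcal H})\le\mathcal E(0)\le1 .$$
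A *standard* Gaussian matrix has independent $N(0,1)$ entries. Decision rules are measurable and are extended arbitrarily to all possible answers. We use five known facts.

**(F1)** [20] A standard $a\times b$ Gaussian matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$.

**(F2)** [21] Every section of $[-\frac12,\frac12]^n$ by a subspace of codimension $M$ has volume at most $2^{M/2}$.

**(F3)** [22] Let $X_1,\dots,X_m$ be i.i.d. centered symmetric matrices with $\|X_i\|\le\mathcal N$, $\|\mathbb EX_i^2\|\le\mathcal N$ and $\operatorname{Tr}\mathbb EX_i^2\le\mathcal N^2$. For $s\ge3$, with probability at least $1-2\mathcal Ne^{-s/2}$,
$$\Big\|\frac1m\sum X_i\Big\|\le\sqrt{2\mathcal Ns/m}+\mathcal Ns/(3m).$$
This extends to operators on $\mathcal H$ by taking increasing finite-dimensional compressions.

**(F4)** [23] Independent centered vectors of norm at most $b$ in a Hilbert space satisfy $\mathbb P(\|\sum_{i\le n}\xi_i\|\ge s)\le2e^{-s^2/(2nb^2)}$.

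**(F5)** [24] Empirical risk minimization on $N$ examples, over a fixed compact subset of the ball of radius 2 in $\mathcal H$, has expected risk within $O(N^{-1/2})$ of the best in that subset.

## B Analytic Results

### B.1 Analytic results (I): The hard distributions

Assume the hypotheses of Theorem 3. Let $L=t+1$ and $a_0=1$, and for $1\le j\le L$ put
$$D_j=M\omega^{-\vartheta^{j-1}},\quad w_j=4^p2^{8+L-j},\quad d_j=\lceil w_j^2D_j\rceil,\quad a_j=(w_j^4D_j)^{-p},\quad m_j=\frac{d_ja_{j-1}}{a_j}.$$
Block $j$ will have dimension $d_j$, and missing it will cost about $a_j$. The weights $w_j$ make the losses along the chain summable, so that the constants do not depend on $t$.

**Lemma 1.** *We have $h\ge2^{16}$, $D_j\ge2^{16(j-1)}h$, and*
$$\sum_j\frac1{w_j}\le2^{-9},\qquad\sum_j\frac{d_j}{m_j}\le2^{-11},\qquad\sum_j\frac M{m_j}\le2^{-15}.$$
*For $j\ge2$, we also have $d_{j-1}\le d_j$ and $d_j^2/m_j\le8d_{j-1}$.*

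*Proof.* We have $D_1=h$ and $M\le h^{p+1}$, so $2^{16p}\le\omega\le h^p$. For $j\ge2$, Bernoulli's inequality gives
$$(D_{j-1}/D_j)^p=D_j/M\le2^{-16p(1+1/p)^{L-j}}\le2^{-16(p+L-j)}.$$
This proves the growth of $D_j$, and $d_{j-1}\le d_j$ follows. The first sum is geometric. For $j\ge2$,
$$\frac{d_j}{m_j}=\Big(\frac{16D_{j-1}}{D_j}\Big)^p=\frac{16^pD_j}M\le2^{-12-16(L-j)},\qquad\frac M{m_j}\le\frac{16^p}{w_j^2}=4^{-(8+L-j)}.$$
Together with $d_1/m_1=a_1\le2^{-56}$ and $m_1\ge w_1^2M$, these bound the other two sums. Finally, $d_j^2/m_j\le2w_j^2D_j\cdot16D_{j-1}/D_j\le8d_{j-1}$. ∎

**The hidden parameters.** Draw $\theta_1\sim N(0,I_{d_1}/m_1)$. Independently, for $2\le j\le L$, draw $G_j\in\mathbb R^{d_j\times d_{j-1}}$ with independent $N(0,1/m_j)$ entries. Put
$$\theta_j=G_j\theta_{j-1},\qquad\text{so that }\mathbb E\|\theta_j\|^2=a_j .$$
On block vectors $v=(v_1,\dots,v_L)$, define $B$ by $(Bv)_1=v_1$ and $(Bv)_j=v_j-G_jv_{j-1}$. Let $W=B^\top B$ and $\mu=(\theta_1,0,\dots,0)$. Consider the event
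$$\mathcal G=\Big\{\|G_j\|\le3\sqrt{d_j/m_j}\ \text{ for all }j\ge2,\quad\sum_j(w_jd_j)^p\|\theta_j\|^2\le1\Big\}.$$
Since $(w_jd_j)^pa_j\le2/w_j$, Markov's inequality and (F1) give
$$\mathbb P(\mathcal G^c)\le2^{-8}+\sum_je^{-d_j/2}.\tag{2}$$
On $\mathcal G$ we have $\|I-B\|\le1/2$. Hence $B$ and its leading block submatrices have inverses of norm at most 2.

**The data.** Let $s_0\in(0,1)$ solve $s_0e^{-s_0}=2e^{-2}$. Let $z=(z_1,\dots,z_L)$ have independent blocks, where $z_j$ is standard Gaussian in $\mathbb R^{d_j}$ conditioned on $s_0d_j\le\|z_j\|^2\le2d_j$.

This conditioning preserves the covariance. Indeed, the $\chi_d^2$ density $\varphi$ satisfies $(s-d)\varphi(s)=-2(s\varphi(s))'$, and $s\varphi(s)$ takes equal values at $s_0d$ and $2d$. Thus $\mathbb E\|z_j\|^2=d_j$, and rotation invariance gives $\mathbb Ezz^\top=I$. By the Chernoff bound, the event removed in block $j$ has probability at most $2(2/e)^{d_j/2}\le2e^{-d_j/7}$.

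Take $y$ uniform on $\{\pm\frac14\}$ and $\zeta$ uniform on $[-\frac12,\frac12]$, with $y,\zeta,z$ independent. Set
$$\bar x=(y+\zeta,\ B^\top z-\zeta\mu),\qquad x=S\bar x .$$
Here $S$ is diagonal, equal to 1 on the first coordinate and to $(w_jd_j)^{-1/(2\gamma)}$ on block $j$. Let $\rho$ be the law of $(x,y)$. On its support, every $f\in\mathcal H$ can be written $f(x)=\langle(v_0,v),\bar x\rangle$.

**Lemma 2.** *On $\mathcal G$, we have $\rho\in\mathcal P(r,\gamma)$ and $\mathcal R(f)\ge2^{-12}\operatorname{dist}(\theta_L,\mathbb Rv_L)^2$.*

*Proof.* By Lemma 1, block $j$ of $\bar x$ has norm at most
$$\sqrt{2d_j}+3\sqrt{2d_{j+1}^2/m_{j+1}}+\tfrac12\le14\sqrt{d_j},$$
where the middle term is absent for $j=L$. Therefore
$$\|x\|^2\le\|S^\gamma\bar x\|^2\le\tfrac9{16}+196\sum_jw_j^{-1}\le1 .$$

By independence,
$$\mathcal E(f)=\tfrac1{16}(v_0-1)^2+\tfrac1{12}(v_0-\langle\theta_1,v_1\rangle)^2+\|Bv\|^2.\tag{3}$$
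The minimizer is $v_0^*=1-16b$, $v_j^*=b\theta_j$, where $b=(28+\|\theta_1\|^2)^{-1}\in[\frac1{29},\frac1{28}]$. Hence
$$\mathcal R(f)\ge\|B(v-v^*)\|^2\ge\tfrac14\|v_L-b\theta_L\|^2,$$
which gives the stated inequality.

The quadratic part of (3) shows that $C\succeq S^2/16$. Since $s/(s+\lambda)\le(s/\lambda)^\gamma$ for $s>0$,
$$\langle x,C_\lambda^{-1}x\rangle\le16\lambda^{-\gamma}\|S^\gamma\bar x\|^2\le16\lambda^{-\gamma}.$$
Finally, $f_{\mathcal H}=S^{-1}(v_0^*,v^*)$, and on $\mathcal G$ we have $\|S^{-2r}(v_0^*,v^*)\|^2\le\frac14+b^2\le1$. Thus $\|f_{\mathcal H}\|\le1$. Operator monotonicity of $s\mapsto s^{2r-1}$ gives $\|C^{1/2-r}f_{\mathcal H}\|^2\le16^{2r-1}\le16$. ∎

### B.2 Analytic results (II): One stage of Algorithm 1

**Lemma 3.** *Let $\rho\in\mathcal P$ and $m\le N$. Let $f$ be independent of the data used in the stage, with $\mathbb E\mathcal R(f)\le\epsilon$. For $\eta=\min\{\frac12,(3m\epsilon+m^2/N)^{-1/2}\}$,*
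$$\mathbb E\mathcal R(f^+)\le\frac3m+2\sqrt{\frac{3\epsilon}m+\frac1N}.$$

*Proof.* Condition on $f$ and put $e=f-f_{\mathcal H}$. Then $g=Ce+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le(1+\mathcal R(f))/N$. With $\Gamma_i=K_{\tilde x_i}\otimes K_{\tilde x_i}$, we have $\phi_i-f_{\mathcal H}=e_i'+e_i''$, where $e_0'=-f_{\mathcal H}$, $e_0''=0$ and
$$e_i'=(I-\eta\Gamma_i)e_{i-1}'+\eta(\Gamma_i-C)e,\qquad e_i''=(I-\eta\Gamma_i)e_{i-1}''-\eta\xi .$$

Using $\mathbb E\Gamma_i^2\preceq C$ and $\eta\le\frac12$,
$$\mathbb E\|e_i'\|^2\le\mathbb E\|e_{i-1}'\|^2-\eta\,\mathbb E\|e_{i-1}'\|_\rho^2+2\eta^2\mathcal R(f).$$
Since $I-\eta\Gamma_i$ is a contraction, $\|e_i''\|\le i\eta\|\xi\|$, and so
$$\|e_i''\|^2\le\|e_{i-1}''\|^2-\eta\,e_{i-1}''(\tilde x_i)^2+(2i-1)\eta^2\|\xi\|^2 .$$
The cross terms between $e_i'$ and $e_i''$ have mean zero, because $e_i''$ is linear in $\xi$, which is independent of the centers. Summing over $i$, using convexity and averaging over $f$ gives
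$$\mathbb E\mathcal R(\bar\phi)\le\frac1{m\eta}+2\eta\epsilon+\frac{m\eta(1+\epsilon)}N\le\frac1{m\eta}+\eta\Big(3\epsilon+\frac mN\Big).$$

For the second sweep, expanding the square gives the inequality of [9]:
$$\|\psi_i-f_{\mathcal H}\|^2\le\|\psi_{i-1}-f_{\mathcal H}\|^2-(\psi_{i-1}-f_{\mathcal H})(\tilde x_i')^2+(\bar\phi-f_{\mathcal H})(\tilde x_i')^2.\tag{4}$$
Hence $\mathbb E\mathcal R(f^+)\le1/m+\mathbb E\mathcal R(\bar\phi)$. Substituting $\eta$ concludes the proof. ∎

## C Probabilistic Estimates

We begin with the conditioning principle behind matrix-vector lower bounds such as [14, 15].

**Lemma 4.** *A procedure with independent side information adaptively asks for finitely many products $Z^\top u$ and $Zv$, where $Z$ is standard Gaussian. Let $P$ and $Q$ be the orthogonal projections on the spans of the $u$'s and of the $v$'s. Given the transcript, $Z$ has the law of*
$$PZ+ZQ-PZQ+(I-P)Z'(I-Q),$$
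*where $Z'$ is an independent copy of $Z$ and the first three terms are known.*

*Proof.* Use induction on the queries. Given the past, the next query is fixed and reveals an orthogonal projection of the remaining isotropic Gaussian. The complementary projection is independent of it. ∎

The next lemma shows that, on Gaussian data, an adaptive sum is worth no more than one new example.

**Lemma 5.** *Let $\Xi$ have independent $N(0,W)$ rows, with $W=B^\top B$ invertible. Consider a procedure that adaptively asks for products $\Xi v$ and for at most $M$ products $\Xi^\top u$. Its transcript can be generated, with exactly the right law, by a simulator that holds $M$ independent $N(0,W)$ samples, is told $Wv$ once $v$ has been submitted, and has no other access to $W$.*

*Proof.* Let the columns of $V$ be a basis of the span of the past $v$'s, and put $\Pi=V(V^\top WV)^{-1}(WV)^\top$. The simulator knows $\Pi$. Write $\Xi=ZB$ and apply Lemma 4, with $Q$ the projection on the range of $BV$. Since $QB=B\Pi$, the conditional law of $\Xi$ is that of
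$$P\Xi+\Xi\Pi-P\Xi\Pi+(I-P)\Xi'(I-\Pi),$$
with $\Xi'$ an independent copy. The simulator can compute the first three terms.

For a new query $u$, the last term contributes $\|(I-P)u\|(I-\Pi)^\top\xi$ with $\xi\sim N(0,W)$. This uses one sample. For a new query $v$, it contributes $(v'^\top Wv')^{1/2}(I-P)g$, where $v'=(I-\Pi)v$ and $g\sim N(0,I_n)$. This needs only $WV$, $Wv$ and private randomness. ∎

The first coordinate of our data is bounded rather than Gaussian, and needs a separate argument. We show that adaptive measurements cannot align with it, even though their answers are exact.

**Lemma 6.** *Let $\hat\zeta$ be uniform on $[-\frac12,\frac12]^n$. Let $u_1,\dots,u_M$ be orthonormal, where $u_i$ is a function of the earlier values $s_l=\langle u_l,\hat\zeta\rangle$, $l<i$. Then $\mathbb E\|s\|^2\le11M$.*

*Proof.* First fix a matrix $U$ with $M$ orthonormal columns. The density $q_U$ of $U^\top\hat\zeta$ is given by volumes of sections of the cube. It is even and log-concave, so $q_U\le2^{M/2}$ by (F2). For $s\in\mathbb R^M$, Hoeffding's lemma, the substitution $a=(s+w)/2$ and log-concavity give
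$$e^{\|s\|^2/8}\ge\int e^{\langle s,a\rangle}q_U(a)\,da\ge2^{-M}e^{\|s\|^2/2}\sqrt{q_U(s)}\int e^{\langle s,w\rangle/2}\sqrt{q_U(w)}\,dw .$$
The last integral is at least $2^{-M/4}$, by $\sqrt{q_U}\ge2^{-M/4}q_U$ and Jensen's inequality. Thus
$$q_U(s)\le2^{5M/2}e^{-3\|s\|^2/4}\quad\text{for all }U\text{ and }s.$$

In the adaptive case, complete the $u_i$ to an orthonormal basis, measurably in $s$. The map $\hat\zeta\mapsto(\langle u_i,\hat\zeta\rangle)_{i\le n}$ is a norm-preserving bijection of $\mathbb R^n$. It preserves the standard Gaussian measure by Lemma 4, so it preserves Lebesgue measure. Integrating out the last $n-M$ coordinates shows that $s$ has density $q_{U(s)}(s)$, where $U(s)$ collects the queries made along $s$. Therefore $\mathbb Ee^{\|s\|^2/4}\le(64\pi)^{M/2}$, and Jensen's inequality gives $\mathbb E\|s\|^2\le2M\log(64\pi)\le11M$. ∎

Now fix an $(M,t,k)$-method. Run it on the data of Sect. B.1, with random hidden parameters and with $z$ *unconditioned* Gaussian. Up to the known scaling $S$, the matrix of inputs is
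$$\big(\hat y+\hat\zeta,\ \ \Xi-\hat\zeta\mu^\top\big),\tag{5}$$
where $\Xi$ has independent $N(0,W)$ rows.

We may assume that all $t$ rounds are used, and we treat the output as the query of round $L$. Let $V_j\subset\mathbb R^{d_j}$ be the span of the $j$-th blocks of all vectors submitted in rounds $1,\dots,j$. Then $\dim V_j\le kj$. Define
$$\Delta_0=1,\qquad\Delta_j=\operatorname{dist}(\theta_j,V_j)^2,\qquad\beta_j=\frac2{w_j}+\frac{2^{12}M+32d_j}{m_j}.$$

**Lemma 7 (one block per round).** *The event $\mathcal G\cap\{\Delta_j<(1-\beta_j)\frac{d_j}{m_j}\Delta_{j-1}\}$ has probability at most $2/D_1+11/1024$ for $j=1$, and at most $2/D_j+e^{-d_j/2}$ for $j\ge2$.*

*Proof.* **Step 1: a sufficient condition.** Suppose we can condition on information that determines $V_j$, $\Delta_{j-1}$, a number $\tau$ and an orthogonal projection $P$ of rank at most $kj$, and under which
$$\theta_j\text{ is Gaussian with covariance}\ \succeq\tau^2\Delta_{j-1}(I-P).\tag{6}$$
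Project $\theta_j$ on $V_j^\perp\cap\ker P$, which has dimension at least $d_j-2kj$. A noncentral chi-square variable stochastically dominates a central one, so $\Delta_j$ dominates $\tau^2\Delta_{j-1}\chi^2_{d_j-2kj}$. Since $2kj\le2D_j\le d_j/w_j$, Chebyshev's inequality gives
$$\mathbb P\big(\Delta_j<\tau^2\Delta_{j-1}d_j(1-2/w_j)\big)\le2w_j^2/d_j\le2/D_j .$$
It remains to establish (6), and to bound the probability that $\mathcal G$ holds while the following fails:
$$\tau^{-2}\le m_j+2^{12}M+32d_j.\tag{7}$$

**Step 2: the case $j=1$.** Before the first round the method asks only for sums. By orthogonalizing and padding, we may assume that there are $M$ of them, with orthonormal weights $u_i$. Their answers are equivalent to
$$s_i=\langle u_i,\hat\zeta\rangle,\qquad o_i=\Xi^\top u_i-s_i\mu .$$
Condition on $\hat y$, $\hat\zeta$, $B$ and the method's randomness. Then $s_i$ is determined by the earlier answers. By Lemma 4, given these answers and $\theta_1$, the vector $o_i$ is $N(-s_i\mu,W)$.

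Bayes' formula shows that, given also all $M$ answers, $\theta_1$ is Gaussian with precision $m_1I+\|s\|^2(W^{-1})_{11}$. So (6) holds with $P=0$ and $\tau^{-2}=m_1+\|s\|^2\|B^{-1}\|^2$.

Conditioning instead on everything except $\hat\zeta$, Lemma 6 gives $\mathbb P(\|s\|^2>2^{10}M)\le11/1024$. Outside this event, (7) holds on $\mathcal G$.

**Step 3: the case $j\ge2$.** By (5), someone who knows $(\hat y,\hat\zeta,\theta_1)$ can answer each sum with one product $\Xi^\top u$ and each evaluation with one product $\Xi v$. We therefore pass to the simulator of Lemma 5. This preserves the joint law of the hidden parameters and the queries.

The simulator's samples form a matrix $ZB$, where $Z=(Z_1,\dots,Z_L)$ is standard Gaussian with $M$ rows. Let $\mathcal F$ be generated by all private randomness and by
$$\hat y,\quad\hat\zeta,\quad\theta_1,\quad(G_i)_{i\ne j},\quad(Z_i)_{i\ge j},\quad ZB .$$
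Block $i$ of $ZB$ is $Z_i-Z_{i+1}G_{i+1}$, or $Z_L$ for $i=L$. The blocks $i\ge j$ thus add no information. The first $j-1$ blocks are equivalent to
$$Z_{<j}-Z_jG_jT,$$
where $T$ is the last block row of the inverse of the leading $(j-1)$-block submatrix of $B$. This is a linear observation of $G_j$ in independent standard Gaussian noise. Given $\mathcal F$, the matrix $G_j$ is therefore Gaussian with covariance at least $\tau^2I$, where
$$\tau^{-2}=m_j+\|Z_j\|^2\|T\|^2 .$$
On $\mathcal G$ we have $\|T\|\le2$. By (F1), $\|Z_j\|^2\le2M+8d_j$ except with probability $e^{-d_j/2}$. This gives (7).

On an enlarged probability space, write $G_j=G'+\tau G''$, with $G''$ standard Gaussian and independent of $(\mathcal F,G')$. Condition on $(\mathcal F,G')$, which fixes $\theta_{j-1}$. Each product $Wv=B^\top Bv$ can now be computed from two successive queries,
$$G''v_{j-1}\qquad\text{and}\qquad G''^\top(Bv)_j .$$
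Up to the moment when the vectors of round $j$ are chosen, the simulation is thus a procedure of the kind in Lemma 4, applied to $G''$. Its right queries span $V_{j-1}$, and it makes at most $k(j-1)$ left queries. Let $P$ project on the span of the latter.

Given this transcript, $V_j$ and $\Delta_{j-1}$ are determined, and $\theta_j=G_j\theta_{j-1}$ is Gaussian with covariance $\tau^2\Delta_{j-1}(I-P)$. This is (6). ∎

## D Proof of Main Results

### D.1 Main result (I): The lower bound

**Proof of Theorem 3.** By Lemma 1, $\sum_j\beta_j\le2^{-8}+2^{-3}+2^{-6}<\frac12$. On $\mathcal G$, and outside the events of Lemma 7,
$$\operatorname{dist}(\theta_L,\mathbb R\hat v_L)^2\ge\Delta_L\ge\prod_j(1-\beta_j)\frac{d_j}{m_j}\ge\frac{a_L}2,\tag{8}$$
where $\hat v_L$ is the last block of the output.

Restoring the conditioning on $z$ changes the law of the training set by at most $2n\sum_je^{-d_j/7}$ in total variation. We have $d_j\ge2^{20}jh$, $n\le e^h$ and $D_j\ge2^{16j}$. Hence this quantity, the bound (2) and the probabilities in Lemma 7 add up to less than $0.1$.

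So $\mathcal G$ and (8) hold together with probability at least $0.9$. For some value of the hidden parameters in $\mathcal G$, (8) then holds with conditional probability at least $0.9$. By Lemma 2, the corresponding $\rho$ is in $\mathcal P(r,\gamma)$, and (8) implies
$$\mathcal R(\hat f)\ge2^{-13}a_L=2^{-13-4p(2p+8)}\big(\omega^{\vartheta^t}/M\big)^p.\qquad∎$$

*Remark.* In these examples the regression function need not lie in $\mathcal H$, which [1] allows. The difficulty does not come from this. If $y,\zeta,z$ are all Gaussian with the same second moments, we obtain a well-specified linear model with unbounded data and $\mathbb E\|x\|^2\le1$. The same proof applies, with Lemma 4 replacing Lemma 6.

### D.2 Main result (II): The minimax risk

**Proof of Theorem 1, lower bound.** If $\omega^{2^{-t}}\ge2^{16}$, the second term follows from Theorem 3 with $p=1$.

Otherwise that term is of order $1/M$, which the first term dominates when $M\ge\sqrt n$. For any $M$, take $x$ uniform on $2M$ orthonormal vectors and $y=(2M)^{-1/2}$. A Nyström output vanishes on at least $M$ of them, so its excess risk is at least $1/(4M)$.

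The first term is the usual statistical bound. Take $x$ uniform on $d=\lceil\sqrt n\rceil$ orthonormal vectors, and $y=\pm1$ with conditional means $\pm1/(2\sqrt d)$. Flipping one sign changes the law of the sample by $O(n/d^2)=O(1)$ in Kullback–Leibler divergence. Assouad's lemma gives an excess risk of order $1/d$.

**Proof of Theorem 1, upper bound.** We may assume that $M$ exceeds a universal constant, since otherwise $\hat f=0$ suffices. We may also assume $t\le\lceil\log_2\log_2M\rceil$, since at that value $\omega^{2^{-t}}\le2$. Let $L=t+1$ and $D_j=M\omega^{-2^{1-j}}$, so that $D_j^2=MD_{j-1}$ and $D_j\le M$. For a large universal constant $A_0$, put
$$M_j=\lfloor2^{j-L}M/16\rfloor,\qquad N_j=\lfloor2^{j-L}n/16\rfloor,\qquad\epsilon_j=A_02^{L-j}\big(D_j^{-1}+n^{-1/2}\big).$$
For $1\le j\le L$, each floor loses at most a factor 2. Stage $j$ computes $f_j$ from $f_{j-1}$ by Algorithm 1, with $(m,N,\epsilon)=(M_j,N_j,\epsilon_{j-1})$ in Lemma 3. Note that
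$$\frac{D_{j-1}^{-1}+n^{-1/2}}M\le\big(D_j^{-1}+n^{-1/2}\big)^2 .$$
If $\mathbb E\mathcal R(f_{j-1})\le\epsilon_{j-1}$ and $A_0\ge1000$, Lemma 3 therefore gives
$$\mathbb E\mathcal R(f_j)\le(96+28\sqrt{A_0})\,2^{L-j}\big(D_j^{-1}+n^{-1/2}\big)\le\epsilon_j .$$
Since $\epsilon_L$ is the claimed bound, it remains to start the induction.

If $k\le\sqrt M$, then $D_0=1$ and we take $f_0=0$. Stage 1 needs no round, and each later stage needs one.

If $k>\sqrt M$, then $t\ge1$ and $D_1=k$. We replace stage 1 as follows. Read $k'=\lfloor k/4\rfloor$ centers and evaluate their kernel functions in the first round. Applying (4) with $\bar\phi=f_{\mathcal H}$ shows that their span contains a function of norm at most 2 and expected excess risk at most $1/k'$. Let $f_1$ minimize the empirical risk over the ball of radius 2 in this span, on $\lfloor n/4\rfloor$ other examples. By (F5), $\mathbb E\mathcal R(f_1)\le\epsilon_1$ for large $A_0$. The values of $f_1$ on the training set are already known, so stage 2 needs no further round.

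In both cases we use $t$ rounds, at most $M/2+L\le M$ sums, and at most $7n/8$ examples. ∎

**Proof of Corollary 1.** In the stated range, $\log\omega\asymp\log n$. By Theorem 1, the target is met if $\omega^{2^{-t}}\le2M/\sqrt n$, and only if $\omega^{2^{-t}}=O_A(M/\sqrt n)$. Take logarithms twice. ∎

### D.3 Main result (III): Fast rates

**Proof of Theorem 4.** Let $\hat C_n$ and $\hat C_M$ be the averages of $K_x\otimes K_x$ over the training set and over the centers. Put $\lambda_\star=(\Lambda/M)^{1/\gamma}$ and $\underline\lambda=n^{-1/(2r+\gamma)}$. The sequence $\lambda_j$ is nonincreasing, with $\lambda_0=1$ and $\lambda_j\ge\lambda_\star$. It satisfies
$$(\lambda_\star/\lambda_j)^{\gamma/2}\lambda_{j-1}^r\le\lambda_j^r.\tag{9}$$
Indeed, equality holds for the sequence $\lambda_\star^{1-\vartheta^j}$, increasing $\lambda_j$ preserves the inequality, and $\lambda_{j-1}=\underline\lambda$ forces $\lambda_j=\lambda_{j-1}$.

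The centers are i.i.d. Apply (F3) to $C_\lambda^{-1/2}(K_x\otimes K_x-C)C_\lambda^{-1/2}$, with $\mathcal N=16\lambda^{-\gamma}\le16n$ and $s=2^{-12}\Lambda$. By a union bound, with probability at least $1-\delta/2$,
$$\|C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2}\|\le\tfrac18(\lambda_\star/\lambda)^{\gamma/2}\tag{10}$$
for $\hat C\in\{\hat C_n,\hat C_M\}$ and all $\lambda\in\{\lambda_1,\dots,\lambda_{t+1}\}$.

Let $\xi=\frac1n\sum_i(y_i-f_{\mathcal H}(x_i))K_{x_i}$. Its summands are centered, and $|y_i-f_{\mathcal H}(x_i)|\le2$. By (F4), with probability at least $1-\delta/2$,
$$\|C_{\underline\lambda}^{-1/2}\xi\|\le8\underline\lambda^r\sqrt{2\log(4/\delta)} .$$

Let $P$ project on the span of the centers. It commutes with $\hat C_M$, and $P\hat C_M=\hat C_M$. With $e_j=\hat f_j-f_{\mathcal H}$, iteration (1) reads
$$\hat f_j=\hat f_{j-1}-(\hat C_M+\lambda_jI)^{-1}\big[P(\hat C_ne_{j-1}-\xi)+\lambda_j\hat f_{j-1}\big].$$
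Equivalently,
$$e_j=(\hat C_M+\lambda_jI)^{-1}\big[-\lambda_jf_{\mathcal H}+P\big((\hat C_M-\hat C_n)e_{j-1}+\xi\big)\big].$$
By (10), $C_{\lambda_j}\preceq2(\hat C_M+\lambda_jI)$. The source condition gives $\lambda\|C_\lambda^{-1/2}f_{\mathcal H}\|\le4\lambda^r$. Hence $E_j=\|C_{\lambda_j}^{1/2}e_j\|$ satisfies
$$E_j\le\tfrac12(\lambda_\star/\lambda_j)^{\gamma/2}E_{j-1}+\Big(8+16\sqrt{2\log(4/\delta)}\Big)\lambda_j^r .$$
Since $E_0\le\sqrt2$, induction using (9) yields $E_j\le\big(16+32\sqrt{2\log(4/\delta)}\big)\lambda_j^r$. Finally, $\mathcal R(\hat f_{t+1})\le E_{t+1}^2$. ∎

### D.4 Main result (IV): FALKON needs log n iterations

**Proof of Theorem 2.** Let $n=d^2$, let $x$ be uniform on $\{1,\dots,d\}$, and take
$$K(x,x')=\tfrac12(1+\mathbb 1_{x=x'}),\qquad y=\tfrac12 .$$
Identify functions with vectors in $\mathbb R^d$. Then $\|f\|^2_{\mathcal H}=f^\top Jf$ with $J=2I-\frac2{d+1}\mathbf 1\mathbf 1^\top$. The target $f_{\mathcal H}=\frac12\mathbf 1$ has norm at most 1.

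Let $\nu_i$ and $\tilde\nu_i$ be the numbers of training points and of centers equal to $i$, each divided by its expectation. The expected number of centers at a point is $\bar N=M/d\in[75\log n,A\log n]$. With probability tending to one:

(a) $|\nu_i-1|\le n^{-1/5}$ and $|\tilde\nu_i-1|\le\frac12$ for all $i$;

(b) for each integer $l\in[\bar N,\bar N+1+\log n]$, at least $dn^{-1/50}$ indices have $\tilde\nu_i=l/\bar N$.

Claim (a) is the Chernoff bound. For (b), Stirling's formula shows that each index has this property with probability $\Omega(l^{-1/2}e^{-(l-\bar N)^2/(2\bar N)})$, which is at least $n^{-1/100}$ for large $n$. Changing one of the $M=n^{1/2+o(1)}$ independent centers changes the number of such indices by at most 2, so McDiarmid's inequality applies.

Assume (a) and (b). Every point is then a center. By [1, Lemmas 1 and 2], FALKON is conjugate gradient, started at zero, for the system $Hf=\nu/2$ with preconditioner $\tilde H$, where
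$$H=\operatorname{diag}(\nu)+J,\qquad\tilde H=\operatorname{diag}(\tilde\nu)+J .$$
Both matrices have spectrum in $[\frac12,\frac72]$. The roots of the conjugate gradient residual polynomial are Ritz values of $\tilde H^{-1}H$, so they lie in $[\frac17,7]$. The $t$-th iterate therefore equals $f^{(t)}$, where $f^{(0)}=0$ and
$$f^{(l)}=f^{(l-1)}+\tau_l\tilde H^{-1}(\nu/2-Hf^{(l-1)})$$
for some $\tau_1,\dots,\tau_t\in[0,7]$.

Define $g^{(l)}$ by the same recursion and the same $\tau_l$, with $\nu$ replaced by $\mathbf 1$, also inside $H$. The linear part of each step has norm at most 50. Induction gives $\|g^{(l)}\|_\rho\le50^l$ and
$$\|f^{(t)}-g^{(t)}\|_\rho\le t\,50^tn^{-1/5}.\tag{11}$$

For any vector $g$, there are scalars $b,b'$ such that $(I+J)g=3g+b\mathbf 1$ and, entrywise, $\tilde H^{-1}g=(g+b'\mathbf 1)/(2+\tilde\nu)$. Thus $g^{(t)}$ is a linear combination of the vectors $(2+\tilde\nu)^{-1},\dots,(2+\tilde\nu)^{-t}$. It follows that
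$$1-2g^{(t)}_i=\frac{\pi(2+\tilde\nu_i)}{(2+\tilde\nu_i)^t}$$
for a monic polynomial $\pi$ of degree $t$.

The $t$-th finite difference of $\pi$ with step $1/\bar N$ equals $t!\,\bar N^{-t}$. Among any $t+1$ consecutive points of that grid, one therefore has $|\pi|\ge t!\,(2\bar N)^{-t}$. For $t\le\log n$, (a) and (b) give
$$\|g^{(t)}-f_{\mathcal H}\|_\rho\ge\tfrac12n^{-1/100}\,t!\,(7\bar N)^{-t}.$$
For $t\le c\log n$ with $c\le1$, we have $t!\,(7\bar N)^{-t}\ge n^{-c\log(7eA/c)}$. Choose $c$ so small that this is at least $n^{-1/50}$ and that the right side of (11) is at most $n^{-1/6}$ for large $n$. Then
$$\mathcal R(f^{(t)})\ge\big(\tfrac12n^{-3/100}-n^{-1/6}\big)^2\ge n^{-1/10}$$
for large $n$. ∎

## E Longer Comparison with Previous Works

The closest upper bound is that of Song, Jiang and Ma [7]. For smooth finite sums with inner loops of length $m$, they obtain an error of order $m^{-1+2^{1-s}}$ after $s\lesssim\log_2\log m$ epochs. The doubly exponential recursion is theirs. Our upper bounds add the restriction to the span of few centers, the control of the excess risk, and the fast rates. A geometrically decreasing regularization was combined with Nyström preconditioning in [10]. Theorem 1 shows that the recursion of [7] is optimal when rounds are counted. It does not decide whether their $\log\log$ factor is needed in the total number of component gradients, which is a different question.

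The lower bounds we know of restrict the solver or count a different resource. Lacotte and Pilanci [11] prove that conjugate gradient is optimal among first-order methods with a fixed preconditioner. Theorems 2 and 4 show that, for learning, varying the regularization can save an exponential factor. Pilanci and Wainwright [12] treat one-shot sketches, which corresponds to the non-adaptive case of $t=0$. The multi-round bounds of Arjevani and Shamir [13] need a span assumption and, as they note, do not apply to randomly partitioned data. The bounds of [14, 15] hold for general adaptive algorithms but count all matrix-vector products alike. Here the number of sums can exceed the dimension of the hard problem by a polynomial factor, and only rounds are scarce.

Our construction borrows its chain structure from Nesterov's worst-case quadratic [16] and from pointer chasing [17]. Doubly exponential scales also appear in batched bandits and batched stochastic optimization [18, 19]. The new elements are the Gaussian links between blocks of increasing dimension, the reduction of adaptive sums to independent examples (Lemmas 5 and 6), and the estimate of Lemma 7, which loses only a constant factor over the entire chain.
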